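# Locating Several Annuli

Claude

*Autonomous unpublished manuscript*

## A Sharp Partial Coverage Theorem for Convex Rings

## Abstract

The problem is to locate $k$ ring-shaped facilities of given widths when demand is uniform on a convex body $K\subset\mathbb R^d$, $d\ge2$. A ring of width $t$ is the part of a compact convex set lying within distance $t$ of its boundary, so every annulus is a ring. We prove that rings of total width $w$ never cover more of $K$ than the layer of width $w$ along the boundary of $K$. This solves the maximal covering problem for rings of free convex shape in every convex body, and for round annuli in a ball. In particular, annuli of positive widths with sum $w<1$ leave at least the fraction $(1-w)^d$ of the unit ball uncovered, with equality only when they are concentric and tile its outer layer.

For the minisum partial coverage distance we obtain a lower bound whose constant is best possible. When the total width may be divided freely, explicit nested rings come within a factor 4 of this bound, and within a factor 2 in a ball. Finally, we show that concentric solutions can fail to be exactly minisum optimal. For sufficiently many annuli of equal width in the unit disc, with total width bounded away from 1, placing them all about the centre of the disc is never optimal.

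# Chapter 1. Introduction

## 1.1 Introducing the Problem of Several Rings

A ring road serves its customers along a closed curve. The simplest model of such a facility is the minisum circle of Brimberg, Juel and Schöbel [8]; see Har-Peled [11] for approximation algorithms. In the partial coverage distance model of Brimberg *et al.* [7], customers in a covering area are served at no cost, and the others pay their distance to that area.

Alkhalifa [1] combined the two models. He studied one minisum annulus of given width and obtained an incidence property and a solution procedure. As future work he proposed locating more than one annulus, allowing variable widths, and using rectangular or Chebyshev distances.

With several annuli, the basic question is how they should be arranged relative to each other. They can be nested, placed side by side, or allowed to cross. Adding up their areas does not decide between these options.

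**Example 1.1.** *Let demand be uniform on the unit disc, and let five annuli of width $0.1$ be available. One annulus can cover $19\%$ of the disc, so five such areas add up to $95\%$. Five nested annuli along the boundary cover only $75\%$, because the inner ones are short. Longer annuli could be used if they crossed, but they would then overlap. We shall prove that $75\%$ is the maximum, even if the five roads may follow arbitrary closed convex curves.*

We study uniform demand on a convex body. This is the large-sample limit of the random instances considered in [1].

## 1.2 Partial Coverage by Planks and by Rings

The closest earlier results concern planks, the regions between two parallel hyperplanes. Bang [5] proved that planks covering a convex body have total width at least the width of the body. Kadets [12] proved the corresponding statement for the inradii of convex sets. Balitskiy [4] and Ambrus [2] generalized both theorems.

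Glazyrin, Karasev and Polyanskii [10] proved that the unit ball contains a point at distance at least $1/n$ from the zero set of any nonzero polynomial of degree $n$. If annuli are cut into thin ones and their equations are multiplied, it follows that round annuli covering the whole unit ball have total width at least 1.

These are full covering results. K. Bezdek [6] asked how much of a body can be covered when the total width of the planks is too small. Bakaev and Polyanskii [3] recently proved that a single plank is optimal for balls and for planar convex bodies, and conjectured this for all convex bodies. We answer the corresponding question for rings, for all convex bodies in all dimensions. Rings can cover more than planks of the same width, so the result does not settle their conjecture.

Our proof uses Bang's idea of maximizing a quadratic function over a set of displacements. Displacement sets with many directions occur in [2, 4, 12]. The idea of treating the maximizer as a map and following the volume is taken from [3]. The new step is a choice of displacements and penalties that lets a point either remain in the hole of a ring or cross the ring outwards. The map is then no longer a piecewise translation. We control its effect on volume by Minty's observation [13] that the identity plus a monotone map does not decrease distances.

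## 1.3 Overview

In Chapter 2 we prove the main result, Theorem 2.1, which solves the maximal covering problem. We also determine all optimal solutions under a smoothness assumption and derive several consequences.

Chapter 3 applies the theorem to the minisum objective and gives explicit solutions with performance guarantees.

In Chapter 4 we show that, for sufficiently many annuli in a disc, the minisum optimum is not a system centred at the centre of the disc. Chapter 5 summarizes the results and lists what remains open.

# Chapter 2. The Maximal Covering Rings of Given Widths

## 2.1 Notation

Throughout, $d\ge2$, distances are Euclidean unless stated otherwise, and $B$ is the closed unit ball. Standard facts about convex bodies can be found in [15], and those about Lipschitz maps in [9].

a) *Parameters*

Let

- $K\subset\mathbb R^d$ be a convex body with inradius $r$, carrying demand of density 1,
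- $\delta(y)=\operatorname{dist}(y,\partial K)$ be the depth of a point $y\in K$,
- $K_s=\{x:x+sB\subset K\}$ be the set of points of depth at least $s$,
- $V(s)=\operatorname{vol}K_s$ and $W(s)=\int_s^\infty V(\tau)\,d\tau$, and
- $t_1,\dots,t_k\ge0$ be the widths of the facilities, with total width $w=\sum_i t_i$.

The function $V$ is continuous and vanishes for $s\ge r$. The surface area $P(s)$ of $K_s$ is strictly decreasing on $[0,r)$. For measurable $g\ge0$, the coarea formula gives

$$\int_K g(\delta(y))\,dy=\int_0^r g(s)P(s)\,ds. \tag{2.1}$$

b) *Decision Variables*

For a nonempty compact convex set $C$, let $h_C(p)=\max_{c\in C}\langle c,p\rangle$ and

$$\sigma_C(y)=\max_{|u|=1}\big(\langle y,u\rangle-h_C(u)\big).$$

This is the signed distance to $\partial C$, negative in the interior of $C$. It is convex and 1-Lipschitz. The **ring** of width $t$ determined by $C$ is

$$R(C,t)=\{y:-t\le\sigma_C(y)\le0\}.$$

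Three cases will be used.

- If $C$ is a ball of radius $\rho+t$ with $\rho\ge0$, the ring is an **annulus** of inner radius $\rho$.
- If $t$ is the inradius of $C$, the ring is $C$ itself.
- If $C=K_a$, the ring is the **layer** $\Lambda(a,t)=\{y\in K:a\le\delta(y)\le a+t\}$. The layers of a ball are concentric annuli.

The decision variables are the sets $C_1,\dots,C_k$, which need not lie in $K$. We write $h_i$ and $\sigma_i$ for their support functions and signed distances, and $R_i=R(C_i,t_i)$. Both the system of rings and its union are denoted by $\mathcal R$.

c) *Objective Functions*

The maximal covering problem is to minimize the volume of the uncovered set

$$U(\mathcal R)=K\setminus\mathcal R .$$

The minisum problem is to minimize

$$f(\mathcal R)=\int_K\operatorname{dist}(y,\mathcal R)\,dy .$$

As for an annulus, $\operatorname{dist}(y,R(C,t))=\max\{\sigma_C(y),\,-t-\sigma_C(y),\,0\}$. Since $\sigma_{C+sB}=\sigma_C-s$, every neighbourhood of a ring is again a ring:

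$$\{y:\operatorname{dist}(y,R(C,t))\le s\}=R(C+sB,\;t+2s). \tag{2.2}$$

## 2.2 Properties

The first lemma says that all the gaps cut in space by the rings can be closed at once. No point moves farther than $w$, and no distance increases.

**Lemma 2.1.** *For every system of rings of total width $w$, there are a closed set $Y\subset\mathbb R^d$ and a surjection $F:Y\to\mathbb R^d$ such that*

(i) *$\sigma_i(y)\notin(-t_i,0)$ for all $y\in Y$ and all $i$, and $\operatorname{vol}(Y\cap\mathcal R)=0$;*

(ii) *$|F(y)-y|\le w$ for all $y\in Y$;*

(iii) *$|F(y)-F(y')|\le|y-y'|$ for all $y,y'\in Y$.*

*Proof.* Let $Q$ be the compact set of all $p=(p_1,\dots,p_k)$ in which each $p_i\in\mathbb R^d$ is either zero or of length $t_i$. Put $v(p)=\sum_i p_i$. For $x\in\mathbb R^d$, define

$$\Phi_x(p)=\langle x,v(p)\rangle+\sum_{1\le i\le j\le k}\langle p_i,p_j\rangle-\sum_{i=1}^k h_i(p_i).$$

Let $Y$ consist of all points $y=x+v(p)$, where $x\in\mathbb R^d$ and $p$ maximizes $\Phi_x$ on $Q$. Compactness of $Q$ and continuity of $\Phi$ show that $Y$ is closed.

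Suppose that $p$ maximizes $\Phi_x$ and $p'$ maximizes $\Phi_{x'}$. Adding the inequalities $\Phi_x(p)\ge\Phi_x(p')$ and $\Phi_{x'}(p')\ge\Phi_{x'}(p)$ gives

$$\langle x-x',\,v(p)-v(p')\rangle\ge0 .$$

The corresponding points of $Y$ therefore satisfy

$$|y-y'|^2\ge|x-x'|^2+|v(p)-v(p')|^2\ge|x-x'|^2 .$$

Thus $y$ determines $x$, and we may define $F(y)=x$. This map satisfies (ii) and (iii). It is surjective because every $\Phi_x$ has a maximizer.

To prove (i), take $y=x+v(p)\in Y$ and an index $i$ with $t_i>0$. Put $z=y-p_i$. With the other components of $p$ fixed, the part of $\Phi_x$ that depends on the $i$th component $q$ is

$$\langle z,q\rangle+|q|^2-h_i(q).$$

This equals $0$ for $q=0$. For $q=t_iu$ with $|u|=1$, it equals $t_i\big(\langle z,u\rangle-h_i(u)+t_i\big)$. Since $q=p_i$ is a best choice, we have two cases.

(a) **$p_i=0$.** Then $y=z$, and $\langle y,u\rangle-h_i(u)+t_i\le0$ for every unit vector $u$. Hence $\sigma_i(y)\le-t_i$.

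(b) **$p_i=t_iu$.** Then $u$ attains the maximum defining $\sigma_i(z)$, and $\sigma_i(z)+t_i\ge0$. Moreover,

$$\sigma_i(y)\le\sigma_i(z)+t_i=\langle y,u\rangle-h_i(u)\le\sigma_i(y).$$

Consequently,

$$\sigma_i(y)=\langle y,u\rangle-h_i(u)\ge0. \tag{2.3}$$

In both cases $\sigma_i(y)\notin(-t_i,0)$. For $t_i=0$ this holds trivially.

It follows that $Y\cap R_i$ lies in the two level sets $\{\sigma_i=0\}$ and $\{\sigma_i=-t_i\}$. From any point, $\sigma_i$ strictly increases in a direction $u$ that attains its defining maximum. Each level set $\{\sigma_i=c\}$ therefore lies in the boundary of the convex set $\{\sigma_i\le c\}$, and has volume zero. □

**Theorem 2.1.** *Every system of rings of total width $w$ satisfies*

$$\operatorname{vol}U(\mathcal R)\ge V(w). \tag{2.4}$$

*For any given widths with $w\le r$, equality is attained by the consecutive layers*

$$R_i=\Lambda(t_1+\dots+t_{i-1},\;t_i),\qquad i=1,\dots,k .$$

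*In particular, annuli of total width $w\le1$ leave at least the fraction $(1-w)^d$ of the unit ball uncovered, and concentric annuli attain this value.*

*Proof.* Let $x\in K_w$, and choose $y\in Y$ with $F(y)=x$. Since $|y-x|\le w$, we have $y\in K$. Thus $K_w\subset F(Y\cap K)$. A 1-Lipschitz map does not increase $d$-dimensional volume, so

$$V(w)\le\operatorname{vol}F(Y\cap K)\le\operatorname{vol}(Y\cap K)\le\operatorname{vol}U(\mathcal R). \tag{2.5}$$

The consecutive layers cover exactly the points of depth at most $w$, which gives equality. □

We next ask whether another arrangement can be equally good. Call a convex body *smooth* if it has exactly one outer unit normal at each boundary point.

**Theorem 2.2.** *Suppose that all $t_i>0$, that $w<r$, and that $K_w$ is smooth, as it is when $K$ is a ball. Then equality holds in (2.4) only for consecutive layers starting at $\partial K$, taken in some order.*

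*Proof.* Assume equality, and put $E=F(Y\cap K)$. By (2.5), the set $E\setminus K_w$ has volume zero.

Fix $x\in\partial K_w$. We can choose points $x_n\notin E$ tending to $x$. If $p^n$ maximizes $\Phi_{x_n}$, then $x_n+v(p^n)\notin K$. Passing to a subsequence, we obtain a maximizer $p$ of $\Phi_x$ for which $y=x+v(p)$ is not interior to $K$.

Since $x+wB\subset K$, it follows that $y\in\partial K$ and $|v(p)|=w$. Hence there is one unit vector $u$ with $p_i=t_iu$ for all $i$.

A hyperplane supporting $K$ at $y$ also supports $x+wB$, so $h_K(u)=\langle x,u\rangle+w$. As $K_w+wB\subset K$, the vector $u$ is an outer normal of $K_w$ at $x$. By smoothness it is the only one. Every unit vector is normal to $K_w$ somewhere, so $h_K=h_{K_w}+w$ on the unit sphere. Thus $K=K_w+wB$.

Now let $y\in\partial K$ be any point with outer unit normal $u$. Then $x=y-wu$ lies on $\partial K_w$ and has normal $u$. By the preceding argument, (2.3) holds for this pair $y,u$ and every $i$. Any $y'\in\partial K$ satisfies $|y'-x|\ge w$, and therefore

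$$\sigma_i(y)-\sigma_i(y')\le\langle y-y',u\rangle\le\frac{|y-y'|^2}{2w}.$$

Any two points of $\partial K$ are joined by a rectifiable curve in $\partial K$. Summing this inequality over finer and finer subdivisions of the curve shows that $\sigma_i$ has a constant value $b_i\ge0$ on $\partial K$.

Equation (2.3) now gives $h_i=h_K-b_i$ on the unit sphere. Hence $\sigma_i=\sigma_K+b_i$ and $R_i=\Lambda(b_i,t_i)$. By (2.1), the covered volume is the integral of $P$ over $[0,r]\cap\bigcup_i[b_i,b_i+t_i]$, a set of length at most $w$. Since $P$ is positive and strictly decreasing on $[0,r)$, equality forces these intervals to tile $[0,w]$. □

## 2.3 Consequences

Suppose that the demand missed by the rings is served by $m$ point facilities. For a bounded measurable set $S$, let

$$M_m(S)=\inf_X\int_S\operatorname{dist}(y,X)\,dy,$$

where $X$ ranges over the nonempty sets of at most $m$ points. The consecutive layers are also optimal for this combined minisum problem.

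**Corollary 2.1.** *For every $m\ge1$ and every system of rings of total width $w<r$, we have $M_m(U(\mathcal R))\ge M_m(K_w)$. The consecutive layers attain equality.*

*Proof.* By Kirszbraun's theorem [9], $F$ extends to a 1-Lipschitz map of $\mathbb R^d$. Given $X$, put $X'=F(X)$. Every $x\in K_w$ with $\operatorname{dist}(x,X')>s$ is the image of a point $y\in Y\cap K$ with $\operatorname{dist}(y,X)>s$. Hence

$$\operatorname{vol}\{x\in K_w:\operatorname{dist}(x,X')>s\}\le\operatorname{vol}\{y\in U(\mathcal R):\operatorname{dist}(y,X)>s\}.$$

Integrate over $s>0$ and take the infimum over $X$. For the consecutive layers, $U(\mathcal R)$ is the interior of $K_w$. □

The minimax problem in a ball also has an exact solution. For round annuli the next statement already follows from [10].

**Corollary 2.2.** *Let $K=B$ and $w<1$. Over all rings of widths $t_1,\dots,t_k$, the minimum of $\max_{y\in K}\operatorname{dist}(y,\mathcal R)$ is $(1-w)/(2k)$.*

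*Proof.* If the maximum distance is $s$, then by (2.2) the ball is covered by rings of total width $w+2ks$. Theorem 2.1 gives $w+2ks\ge1$. Conversely, put $s=(1-w)/(2k)$. Use concentric annuli with innermost radius $s$ and gaps $2s$ between them. The outermost radius is $1-s$, so every point of $B$ is within distance $s$ of an annulus. □

The next corollary treats the other two distances proposed in [1].

**Corollary 2.3.** *Let $\|\cdot\|$ be the rectangular or the Chebyshev norm, with unit ball $N$. Sets $\{y:\rho_i\le\|y-c_i\|\le\rho_i+t_i\}$ with $\rho_i\ge0$ and $w=\sum_i t_i\le1$ leave at least the fraction $(1-w)^d$ of $N$ uncovered. Concentric ones attain this value.*

*Proof.* All facets of $N$ have the same Euclidean distance $\gamma$ from the origin. The $i$th set is therefore the ring $R(c_i+(\rho_i+t_i)N,\ \gamma t_i)$, and $N_{\gamma w}=(1-w)N$. Apply Theorem 2.1 with $K=N$. □

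**Note.** *If $t_i$ is the inradius of $C_i$, then (2.4) becomes $\operatorname{vol}(K\setminus\bigcup_i C_i)\ge V(\sum_i t_i)$. Kadets' theorem in $\mathbb R^d$ is the case in which the left side is zero.*

**Note.** *Let $E_1,\dots,E_k$ be convex bodies, and let $\varepsilon_i>0$ satisfy $\sum_i2\varepsilon_i\le1$. Apply Lemma 2.1 to the rings $R(E_i+\varepsilon_iB,2\varepsilon_i)$ and take $y\in F^{-1}(0)$. Then $y\in B$ and $\operatorname{dist}(y,\partial E_i)\ge\varepsilon_i$ for all $i$. This proves the case of [10, Conjecture 1.8] in which all the polynomials are quadratics defining ellipsoids.*

# Chapter 3. Finding Nearly Optimal Minisum Rings

## 3.1 A Lower Bound and Two Constructions

By (2.2), Theorem 2.1 bounds the amount of demand beyond every given distance from the rings. This yields a lower bound for the minisum problem. We compare it with one construction for freely divided widths and one for equal widths.

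**Theorem 3.1.** *Let $0\le w<r$, and put $\theta=1-w/r$.*

(i) *Every system of $k$ rings of total width $w$ satisfies*

$$f(\mathcal R)\ge\frac{W(w)}{2k}\ge\frac{\theta^{d+1}\,r\operatorname{vol}K}{2(d+1)k}.$$

(ii) *There are $k$ layers of widths $w,0,\dots,0$ with $f\le 2W(w)/k$. If $K$ is a ball, they satisfy $f\le W(w)/k$. Thus, when the total width may be divided freely, they are within a factor 4 of optimal, and within a factor 2 in a ball.*

(iii) *If every width is $w/k$, equally spaced layers are within a factor $(d+1)\theta^{1-d}$ of optimal. In the plane this factor is $3/\theta$, and for a disc it can be reduced to $3/(2\theta)$.*

*Proof.* (i) By (2.2) and Theorem 2.1,

$$f(\mathcal R)=\int_0^\infty\operatorname{vol}\{y\in K:\operatorname{dist}(y,\mathcal R)>s\}\,ds\ \ge\int_0^\infty V(w+2ks)\,ds=\frac{W(w)}{2k}.$$

Choose the origin so that $rB\subset K$. For $0\le s\le r$, convexity gives $(1-s/r)K+sB\subset K$. Hence $V(s)\ge(1-s/r)^d\operatorname{vol}K$, and integration gives the second inequality.

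(ii) The number $W(s)$ is the $(d+1)$-dimensional volume of

$$T_s=\{(y,\tau):y\in K,\ s\le\tau\le\delta(y)\}.$$

Since $\delta$ is concave, $\mu T_a+(1-\mu)T_b\subset T_{\mu a+(1-\mu)b}$ for $0\le\mu\le1$. The Brunn–Minkowski inequality shows that $\log W$ is concave on $[0,r)$.

Define depths $w=a_0<a_1<\dots<a_k=r$ by

$$\sqrt{W(a_j)}=\Big(1-\frac jk\Big)\sqrt{W(w)} .$$

Use the layers $\Lambda(0,w)$ and $\Lambda(a_j,0)$ for $1\le j\le k-1$. Consider one interval $[a,b]=[a_j,a_{j+1}]$. A point of depth $s\in[a,b]$ is within distance $s-a$ of the system. By (2.1), these points cost at most

$$\int_a^b(s-a)P(s)\,ds=W(a)-W(b)-(b-a)V(b). \tag{3.1}$$

If $b=r$, this equals $W(a)=W(w)/k^2$.

If $b<r$, put $q=\sqrt{W(a)/W(b)}\ge1$. Concavity of $\log W$ and the identity $W'=-V$ give $(b-a)V(b)\ge2W(b)\log q$. Also,

$$q^2-1-2\log q\le2(q-1)^2,$$

because both sides vanish at $q=1$ and their derivatives satisfy $2(q-1)(q+1)/q\le4(q-1)$. Therefore (3.1) is at most

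$$2W(b)(q-1)^2=2\Big(\sqrt{W(a)}-\sqrt{W(b)}\Big)^2=\frac{2W(w)}{k^2}.$$

Summing over the $k$ intervals proves the general bound.

If $K$ is a ball and $b<r$, a point of depth $s\in[a,b]$ is within distance $\min\{s-a,b-s\}$ of the system. By log-concavity, the interval then costs at most

$$W(a)-2W\Big(\frac{a+b}2\Big)+W(b)\le\Big(\sqrt{W(a)}-\sqrt{W(b)}\Big)^2=\frac{W(w)}{k^2}.$$

Summing gives the bound for a ball.

(iii) Put $t=w/k$, and use the layers $\Lambda(jr/k,t)$ for $0\le j\le k-1$. A point of depth $s\in[jr/k,(j+1)r/k]$ is within distance $(s-jr/k-t)_+$ of the system, where $z_+=\max\{z,0\}$. On this interval the bound is nondecreasing in $s$ and has mean $\theta^2r/(2k)$. Since $P$ is decreasing, Chebyshev's integral inequality on each interval gives

$$f\le\frac{\theta^2r\operatorname{vol}K}{2k}.$$

For a disc, move each layer to the middle of its interval. The distance is then symmetric about the midpoint, with mean $\theta^2r/(4k)$. As $P$ is affine, $f=\theta^2r\operatorname{vol}K/(4k)$. Dividing these values by the lower bound in (i) proves the stated factors. □

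## 3.2 Examples

**Example 3.1.** *The constant in the bound $W(w)/(2k)$ cannot be improved, for any $k$ and any widths. Let $K=[-L,L]\times[-1,1]$, let $w<1$, and put $s=(1-w)/(2k)$. Take long rectangular rings, symmetric about the horizontal axis. Their $2k$ horizontal sides can be placed with gaps $2s$ between them and gaps $s$ at the top and bottom of $K$. Then*

$$f\le2L\cdot4k\cdot\frac{s^2}{2}=\frac{L(1-w)^2}{k}.$$

*As $L\to\infty$ we have $W(w)\sim2L(1-w)^2$, so the ratio of $f$ to the lower bound tends to 1.*

The next example returns to finitely many demand points. We use the theorem of Ranga Rao [14]: for independent samples from a distribution with a density in $\mathbb R^d$, the empirical measures converge almost surely, uniformly over all convex Borel sets.

**Example 3.2.** *The experiments in [1] use a square of side $40$ and width $t=2$. Draw $n$ independent uniform points from this square, and fix $k\le10$. Almost surely, the smallest fraction of the points left uncovered by $k$ rings of width $2$ tends to*

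$$\frac{V(2k)}{1600}=\Big(1-\frac k{10}\Big)^2 .$$

*Indeed, the indicator of a ring is a difference of indicators of two convex sets. The indicator of the uncovered set is therefore a signed sum of at most $3^k$ such indicators. The uncovered fraction thus converges uniformly over all systems, and Theorem 2.1 applies. For instance, three annuli leave at least $49\%$ of the points uncovered in the limit, wherever they are placed.*

# Chapter 4. Centred Annuli Need Not Be Minisum Optimal

In this chapter $K$ is the unit disc, and all facilities are round annuli of the same width $t$, with variable centres and radii. This is the model of [1] with several facilities. Call a system **centred** if every annulus has its centre at the origin.

Centred systems are optimal for maximal covering and for the minimax distance, and they satisfy the minisum guarantee of Theorem 3.1. It is natural to expect them to be exactly minisum optimal. This is false. Near the origin a circle serves little demand, so the best centred annuli are widely spaced there. One annulus is then better used to cut across these gaps.

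**Theorem 4.1.** *For every $w_0\in[0,1)$ there is $k_0$ with the following property. If $k\ge k_0$, $t\ge0$ and $kt\le w_0$, then no centred system minimizes $f$ among all systems of $k$ annuli of width $t$.*

*Proof.* Suppose that a centred system $\mathcal R$ is optimal, with $k\ge2$ and inner radii $a_1\le\dots\le a_k$. Replacing an inner radius greater than 1 by 1 does not increase $f$, so we may assume $a_k\le1$. Put $a_0=0$ and

$$D(\rho)=\operatorname{dist}\Big(\rho,\ \bigcup_{i=1}^k[a_i,a_i+t]\Big).$$

Then $\operatorname{dist}(y,\mathcal R)=D(|y|)$, and $D\le1$ on $[0,1]$.

Let $L_i$ be the increase of $f$ when the $i$th annulus is deleted, and let $\lambda=\min_iL_i$. For a circle $S$, possibly of radius zero, define

$$G(S)=\int_K\big(\operatorname{dist}(y,\mathcal R)-\operatorname{dist}(y,S)\big)_+\,dy .$$

Delete the $i$th annulus and then insert the annulus with inner circle $S$. The insertion saves at least $G(S)$, since the deletion only increased distances. Optimality therefore gives

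$$G(S)\le\lambda\le L_i\qquad\text{for all }S\text{ and }i. \tag{4.1}$$

We derive a contradiction from (4.1) in four steps.

(i) **Inserting a centred circle.** The part of $[0,1]$ where $D>0$ splits into at most $2k$ intervals, on each of which $D$ has slope $+1$ or $-1$ and vanishes at one end. Let $[\alpha,\beta]$ be one of them, of length $\ell$. It contributes at most $\pi\beta\ell^2$ to $f$.

Place a centred circle at the end where $D=\ell$. On the adjacent quarter of the interval, the distance falls by at least $\ell/2$. The midpoint of this quarter is at least $\alpha+\ell/8\ge\beta/8$, so the corresponding part of the disc has area at least $\pi\beta\ell/16$. By (4.1),

$$\pi\beta\ell^2\le32\lambda. \tag{4.2}$$

Hence $f(\mathcal R)\le64k\lambda$. Theorem 3.1(i) gives $f(\mathcal R)\ge\pi(1-w_0)^3/(6k)$, so

$$\lambda\ge\frac{\pi(1-w_0)^3}{384k^2}. \tag{4.3}$$

(ii) **Deleting an annulus.** For $1\le i\le k-1$, put $H_i=a_{i+1}-a_{i-1}$. Deleting the $i$th annulus changes $D$ only on $[a_{i-1},a_{i+1}]$, where its new value is at most $H_i$. Thus

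$$\lambda\le L_i\le2\pi a_{i+1}H_i^2. \tag{4.4}$$

Since $\sum_iH_i\le2$, it follows that $\lambda\le8\pi/(k-1)^2$. As $\beta\ge\ell$, inequality (4.2) now gives $\ell^3\le256/(k-1)^2$ for every interval in step (i). Consequently $a_1$, $1-a_k$ and all differences $a_{i+1}-a_i$ are at most

$$\eta_k=\frac1k+2\Big(\frac{256}{(k-1)^2}\Big)^{1/3}.$$

(iii) **Inserting a circle through the origin.** Take circles tangent to the horizontal axis at the origin, with radii tending to infinity. Their distances from $y=(y_1,y_2)$ tend to $|y_2|$, uniformly on $K$. Also, $\operatorname{dist}(y,\mathcal R)\ge D(|y_1|)-|y_2|$. Restricting the integral defining $G$ to the square $[-\frac12,\frac12]^2\subset K$, we obtain from (4.1)

$$\lambda\ge\int_{-1/2}^{1/2}\int_{-1/2}^{1/2}\big(D(|y_1|)-2|y_2|\big)_+\,dy_2\,dy_1=\int_0^{1/2}D(\rho)^2\,d\rho. \tag{4.5}$$

(iv) **Comparing the estimates.** Put $b=(1-w_0)^3/12288$, and take $k$ so large that $\eta_k<b/2$. Let $m$ be the last index with $a_m\le b$. By step (ii), $2\le m<k$ and $a_m>b-\eta_k$.

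For $1\le i\le m-1$, inequalities (4.3) and (4.4) give

$$H_i^2\ge\frac{\lambda}{2\pi b}\ge\frac{16}{k^2}\ge16t^2 .$$

The longer of $[a_{i-1},a_i]$ and $[a_i,a_{i+1}]$ therefore contains an open interval of uncovered radii of length at least $H_i/2-t\ge H_i/4$. On an uncovered interval of length $g$, the integral of $D^2$ is at least $g^3/12$. Using (4.4) again,

$$\int_{a_{i-1}}^{a_{i+1}}D^2\,d\rho\ \ge\ \frac{H_i^3}{768}\ \ge\ \frac{\lambda}{1536\pi}\cdot\frac{H_i}{a_{i+1}} .$$

These intervals lie in $[0,\frac12]$, and almost every point belongs to at most two of them. Since $\lambda>0$, inequality (4.5) yields

$$3072\pi\ \ge\ \sum_{i=1}^{m-1}\frac{H_i}{a_{i+1}}\ \ge\ \sum_{i=1}^{m-1}\frac{a_{i+1}-a_i}{a_{i+1}}\ \ge\ \int_{a_1}^{a_m}\frac{d\rho}{\rho+\eta_k}\ \ge\ \log\frac{b}{2\eta_k}.$$

The right side depends only on $w_0$ and $k$, and tends to infinity with $k$. This is the required contradiction. □

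**Note.** *The value of $k_0$ given by this proof is extremely large. The theorem rules out an exact minisum analogue of Theorem 2.1 valid for all $k$. It says nothing about small numbers of annuli.*

# Chapter 5. Conclusions

## 5.1 Summary

For uniform demand on a convex body, the maximal covering problem for any number of convex rings has an explicit solution: place the rings consecutively, starting at the boundary. The optimal value depends on the widths only through their sum. In a ball the optimal rings are round, so the problem is also solved for ordinary annuli. In other bodies the bound remains valid for round annuli, although they need not attain it.

The same arrangement is optimal when the uncovered demand is served by point facilities. For the minisum distance to the rings themselves, we have obtained a lower bound with the best constant and nested solutions with explicit guarantees. We have not determined the exact minisum optimum. In a disc it is not a centred system when the annuli have equal widths, are sufficiently numerous, and have total width bounded away from the radius.

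## 5.2 Future Work

The guarantee for equal widths in Theorem 3.1(iii) deteriorates as $w$ approaches $r$. It remains to decide whether nested rings are within a constant factor of optimal in that range. It would also be useful to find the smallest $k$ for which centred circles cease to be minisum optimal in a disc.

We have proved the bound $(1-w)^d$ for the Euclidean, rectangular and Chebyshev norms. We do not know whether it holds for the annuli of every norm. Another direction is demand that decreases away from a city centre, where the best rings need no longer lie along the boundary.

# Bibliography

[1] L. Alkhalifa. *Locating a Minisum Annulus: Partial Coverage Distance Models*. M.Sc. thesis, Royal Military College of Canada, 2014.

[2] G. Ambrus. A generalization of Bang's lemma. *Proceedings of the American Mathematical Society*, 151:1277–1284, 2023.

[3] E. Bakaev and A. Polyanskii. Optimal partial plank coverings. arXiv:2607.27483, 2026.

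[4] A. Balitskiy. A multi-plank generalization of the Bang and Kadets inequalities. *Israel Journal of Mathematics*, 245(1):209–230, 2021.

[5] T. Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2:990–993, 1951.

[6] K. Bezdek. Tarski's plank problem revisited. In *Geometry: Intuitive, Discrete, and Convex*, volume 24 of *Bolyai Society Mathematical Studies*, pages 45–64. Springer, 2013.

[7] J. Brimberg, H. Juel, M. Körner, and A. Schöbel. On models for continuous facility location with partial coverage. *Journal of the Operational Research Society*, 66:33–43, 2015.

[8] J. Brimberg, H. Juel, and A. Schöbel. Locating a minisum circle in the plane. *Discrete Applied Mathematics*, 157(5):901–912, 2009.

[9] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[10] A. Glazyrin, R. Karasev, and A. Polyanskii. Covering by planks and avoiding zeros of polynomials. *International Mathematics Research Notices*, 2023. arXiv:2112.05382.

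[11] S. Har-Peled. How to get close to the median shape. *Computational Geometry*, 36(1):39–51, 2007.

[12] V. Kadets. Coverings by convex bodies and inscribed balls. *Proceedings of the American Mathematical Society*, 133(5):1491–1495, 2005.

[13] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[14] R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics*, 33(2):659–680, 1962.

[15] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.
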